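# Toward a Simple Error Analysis of Covariance Matrix Estimation on Compressed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted entrywise sampling allows a covariance matrix to be estimated from a few entries of each data vector. Chen, Lyu, and King (2017) constructed an unbiased estimator of this kind and bounded its spectral norm error. We give a short proof of their bound, with the same hypotheses, constants, and failure probability. The main difficulty is the matrix variance, which is of degree four in the sampling counts. We control it by removing a single draw. This changes the estimate in only one row and one column, by amounts that are affine in the remaining counts, so only means and variances of counts are needed. The same proof yields smaller range and variance parameters.

## 1. Introduction

Many procedures in learning and signal processing, including principal component analysis, start from the matrix $\mathbf C=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^T$ of data vectors $\mathbf x_i\in\mathbb R^d$. When the vectors are held at remote sites, collecting all $nd$ entries can be too expensive. Chen et al. (2017) therefore draw $m<d$ entries from each vector, with replacement and with probabilities that favor large entries. From these they build an unbiased estimator $\mathbf C_e$. Their main theorem is an explicit high-probability bound on $\|\mathbf C_e-\mathbf C\|_2$ for arbitrary data.

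The error is a sum of independent random matrices, so a Bernstein-type argument needs their range and their variance. The variance is the laborious part. Each summand is quadratic in dependent multinomial counts and carries a correction on its diagonal. Squaring it produces mixed fourth moments and cross terms with that correction.

In this paper, we avoid this expansion by measuring the effect of one draw. Our contributions are the following.

- First, we write each entry of the estimator as a product of two counts divided by its own expectation, times the target entry. This absorbs the diagonal correction and makes unbiasedness immediate.
- Second, we bound the matrix variance by the scalar Efron–Stein inequality, without computing any third or fourth moment. The range follows from one application of the bounded differences inequality.
- Finally, we recover the original theorem in full and sharpen it. The factor $\log^2(2nd/\eta)$ in the range becomes a single logarithm free of $d$, and the variance term containing $(1-\alpha)^{-2}$ disappears.

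Section 2 discusses earlier work. Section 3 describes the estimator and states the results, and Section 4 concludes. The appendix contains the complete proofs.

## 2. Related Work

Covariance estimation with a separate random compression of each vector was analyzed by Azizyan et al. (2015) for random projections, and by Pourkamali-Anaraki & Becker (2017) for preconditioned uniform sampling. Mixtures of $\ell_1$ and $\ell_2$ sampling probabilities were used for matrix sparsification by Kundu et al. (2015). Their sketch is linear in the draws, so fourth moments do not arise there.

The closest work is Chen et al. (2017) and its journal version (Chen et al., 2020), which states the same bound. The estimator, its unbiasedness, and the bound with parameters $R$ and $\sigma^2$ below are theirs, and we know of no other proof of that bound. They apply the matrix Bernstein inequality after deriving a collection of closed-form expectations and concentration estimates. We keep their division into range and variance, and their device of bounding the range through a difference of positive semidefinite matrices. None of their lemmas is assumed here.

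Our tools are classical. The variance inequality is due to Efron & Stein (1981) and Steele (1986). Paulin et al. (2016) developed much stronger matrix versions, which we do not need. Applying bounded differences (McDiarmid, 1989) to the norm of a sum of independent vectors is also standard. To handle summands that are small only with high probability, we use the truncation idea of Fuk & Nagaev (1971) within Tropp's (2012) proof of the matrix Bernstein inequality. Related matrix truncation arguments appear in Jirak et al. (2024) and Kroshnin & Suvorikova (2024), and we claim no novelty for that step. The main new step is the one-draw variance calculation in Lemma 1.

## 3. Our Approach

We first fix notation and state the three external inequalities that we use. We then rewrite the estimator and present the results.

### 3.1. Preliminaries

Write $[k]=\{1,\dots,k\}$, and let $\mathbf e_k$ be the $k$-th standard basis vector. The $k$-th entry of $\mathbf x_i$ is $x_{ki}$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\preceq$ is the semidefinite order. The diagonal matrix formed from a vector, or from the diagonal of a matrix, is denoted by $\mathbb D(\cdot)$. Scalar functions act on symmetric matrices through their eigenvalues. Thus $f\le g$ on the spectrum of $\mathbf A$ implies $f(\mathbf A)\preceq g(\mathbf A)$. All random variables below take finitely many values.

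In Facts 1 and 2, $F$ is a real function of independent random variables $t_1,\dots,t_m$.

**Fact 1** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *If each $F_j$ is a function of the variables other than $t_j$, then $\operatorname{Var}F\le\sum_{j=1}^m\mathbb E(F-F_j)^2$.*

**Fact 2** (Bounded differences; McDiarmid, 1989). *If changing any one variable changes $F$ by at most $c$, then $\mathbb P\big(F>\mathbb EF+c\sqrt{ms/2}\big)\le e^{-s}$ for all $s>0$.*

**Fact 3** (Matrix Laplace transform bound; Tropp, 2012, Theorem 3.6). *For independent random symmetric matrices $\mathbf Y_i$, every $\theta>0$, and every real $t$,*
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_i\mathbf Y_i\Big)\ge t\Big)\le e^{-\theta t}\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta\mathbf Y_i}\Big).
$$

Fact 3 also underlies the matrix Bernstein inequality used in the original proof.

### 3.2. Method and Algorithm

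We recall the algorithm of Chen et al. (2017). Fix $0<\alpha<1$ and $2\le m<d$. We take each $\mathbf x_i\ne\mathbf 0$, as the definition of the probabilities requires. Independently for each $i\in[n]$, draw $m$ i.i.d. indices $t_{1i},\dots,t_{mi}\in[d]$ from the distribution
$$
p_{ki}=\alpha\frac{|x_{ki}|}{\|\mathbf x_i\|_1}+(1-\alpha)\frac{x_{ki}^2}{\|\mathbf x_i\|_2^2}.
$$
The sampling matrix $\mathbf S_i\in\mathbb R^{d\times m}$ has columns $\mathbf e_{t_{ji}}/\sqrt{mp_{t_{ji}i}}$. With $\mathbf z_i=\mathbf S_i\mathbf S_i^T\mathbf x_i$ and $b_{ki}=1/(1+(m-1)p_{ki})$, the estimator is
$$
\mathbf C_e=\frac1n\sum_{i=1}^n\mathbf W_i,\qquad
\mathbf W_i=\frac m{m-1}\Big(\mathbf z_i\mathbf z_i^T-\mathbb D(\mathbf z_i\mathbf z_i^T)\mathbb D(\mathbf b_i)\Big).\tag{1}
$$

When discussing a single vector we drop the index $i$. A coordinate with $x_k=0$ is never drawn, and its row and column vanish in both $\mathbf W$ and $\mathbf x\mathbf x^T$. We may therefore delete such coordinates and assume that every $p_k>0$.

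Let $N_k$ be the number of draws equal to $k$, and put $\mu_k=(m-1)p_k$. Then $z_k=x_kN_k/(mp_k)$ and $1-b_k=\mu_k/(\mu_k+1)$. Substitution in Eq. (1) gives $\mathbf W=\mathbf W(\mathbf N)$, where
$$
\mathbf W(\mathbf N)_{kl}=x_kx_l\,\frac{N_kN_l}{mp_k(\mu_l+\mathbf 1_{k=l})}.\tag{2}
$$

Next, set
$$
q_k=\frac{x_k^2}{p_k},\qquad \kappa=\frac{\|\mathbf x\|_1}{\alpha},\qquad \beta=\frac{\|\mathbf x\|_2^2}{1-\alpha},\qquad \gamma=\frac{\|\mathbf x\|_1^2}{\alpha}.
$$
Since $p_k$ is at least each of its two summands,
$$
\frac{|x_k|}{p_k}\le\kappa,\qquad q_k\le\beta,\qquad \sum_kq_k\le\gamma\le\kappa^2.\tag{3}
$$

### 3.3. Primary Provable Results

The theorems are numbered as in Chen et al. (2017).

**Theorem 1.** *The estimator in Eq. (1) satisfies $\mathbb E\mathbf W_i=\mathbf x_i\mathbf x_i^T$ for every $i$. Hence $\mathbb E\mathbf C_e=\mathbf C$.*

The first part of the next statement is their main theorem. We write $\mathbf x_i\mathbf x_i^T$ in the last term of $\sigma^2$, where the original has the misprint $\mathbf x_i\mathbf x_i^2$.

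**Theorem 2.** *Let $2\le m<d$ and $\alpha,\eta,\delta\in(0,1)$. With probability at least $1-\eta-\delta$,*
$$
\|\mathbf C_e-\mathbf C\|_2\le\frac{2R}3\log\frac{2d}\delta+\sqrt{2\sigma^2\log\frac{2d}\delta},\tag{4}
$$
*where*
$$
R=\max_{i\in[n]}\left[\frac{7\|\mathbf x_i\|_2^2}n+\log^2\Big(\frac{2nd}\eta\Big)\frac{14\|\mathbf x_i\|_1^2}{nm\alpha^2}\right],
$$
$$
\begin{aligned}
\sigma^2={}&\sum_{i=1}^n\left[\frac{8\|\mathbf x_i\|_2^4}{n^2m^2(1-\alpha)^2}+\frac{4\|\mathbf x_i\|_1^2\|\mathbf x_i\|_2^2}{n^2m^3\alpha^2(1-\alpha)}+\frac{9\|\mathbf x_i\|_2^4}{n^2m(1-\alpha)}+\frac{2\|\mathbf x_i\|_1^2\|\mathbf x_i\|_2^2}{n^2m^2\alpha(1-\alpha)}\right]\\
&+\left\|\sum_{i=1}^n\frac{\|\mathbf x_i\|_1^2\,\mathbf x_i\mathbf x_i^T}{n^2m\alpha}\right\|_2.
\end{aligned}
$$
*Moreover, the same conclusion holds with $R$ and $\sigma^2$ replaced by the smaller quantities*
$$
R_*=\max_{i\in[n]}\left[\frac{5\|\mathbf x_i\|_2^2}n+\Big(4+8\log\frac n\eta\Big)\frac{\|\mathbf x_i\|_1^2}{nm\alpha^2}\right],
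$$
$$
\sigma_*^2=\sum_{i=1}^n\left[\frac{5\|\mathbf x_i\|_2^4}{n^2m(1-\alpha)}+\frac{2\|\mathbf x_i\|_1^2\|\mathbf x_i\|_2^2}{n^2m(m-1)\alpha(1-\alpha)}\right]+\left\|\sum_{i=1}^n\frac{\|\mathbf x_i\|_1^2\,\mathbf x_i\mathbf x_i^T}{n^2m\alpha}\right\|_2.
$$

**Remark 1.** The form of the sampling distribution enters the proof only through Eq. (3). Its $\ell_1$ part bounds the size of a rescaled draw and the sum of the weights $q_k$. Its $\ell_2$ part bounds the largest weight.

**Remark 2.** The range $R_*$ bounds the summands with probability $1-\eta$, whereas the usual matrix Bernstein inequality requires an almost sure bound. Conditioning on the good event could change the means of the summands. Lemma 3 deals with this point at no cost in the constants.

The appendix proves the variance bound (**Lemma 1**), the range bound (**Lemma 2**), and the tail inequality that combines them (**Lemma 3**).

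## 4. Conclusion

We have proved the error bound of Chen et al. (2017) from three general inequalities and the first two moments of multinomial counts. Removing one draw turns the quadratic estimator into an affine expression supported on one row and one column, and this replaces the fourth-moment calculation. The algorithm is unchanged, so the sharper guarantee comes at no computational cost.

## Appendix

### A. Proof of Theorem 1

Write $N_kN_l=\sum_{j,j'}\mathbf 1_{t_j=k}\mathbf 1_{t_{j'}=l}$. Separating $j\ne j'$ from $j=j'$ gives
$$
\mathbb E[N_kN_l]=m(m-1)p_kp_l+mp_k\mathbf 1_{k=l},
$$
which is the denominator in Eq. (2). $\square$

### B. Lemmas

We use one elementary observation. If $\mathbf M$ counts $r$ independent draws from $(p_l)$, then $\sum_lc_lM_l$ is a sum of $r$ independent copies of $c_{t_1}$. Hence
$$
\mathbb EM_l=rp_l,\qquad \operatorname{Var}\Big(\sum_lc_lM_l\Big)\le\sum_lrp_lc_l^2.\tag{5}
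$$

**Lemma 1** (Variance). *For a single vector $\mathbf x$,*
$$
\mathbb E(\mathbf W-\mathbf x\mathbf x^T)^2\preceq\frac\gamma m\,\mathbf x\mathbf x^T+\left(\frac{5\beta\|\mathbf x\|_2^2}m+\frac{2\beta\gamma}{m(m-1)}\right)\mathbf I.
$$

*Proof.* Fix a unit vector $\mathbf u$. Let $\mathbf M$ count the first $m-1$ draws, so that $\mathbb EM_l=\mu_l$ and $\mathbf M$ is independent of $t_m$. Put $\boldsymbol\Delta=\mathbf W(\mathbf N)-\mathbf W(\mathbf M)$, keeping the denominators of Eq. (2) unchanged in $\mathbf W(\mathbf M)$.

Apply Fact 1 to each coordinate of $\mathbf W(\mathbf N)\mathbf u$, with $F_j$ the same coordinate of $\mathbf W(\mathbf N-\mathbf e_{t_j})\mathbf u$. By Theorem 1 and the symmetry among the draws,
$$
V:=\mathbf u^T\,\mathbb E(\mathbf W-\mathbf x\mathbf x^T)^2\,\mathbf u=\mathbb E\|\mathbf W\mathbf u-\mathbb E\mathbf W\mathbf u\|_2^2\le m\,\mathbb E\|\boldsymbol\Delta\mathbf u\|_2^2.
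$$

If $t_m=k$, then $\mathbf N=\mathbf M+\mathbf e_k$. By Eq. (2), the symmetric matrix $\boldsymbol\Delta$ then vanishes outside row and column $k$. Its $k$-th column is $\frac{x_k}{mp_k}\mathbf h_k$, where $\mathbf h_k$ has entries
$$
h_{lk}=x_l\frac{M_l}{\mu_l}\quad(l\ne k),\qquad h_{kk}=x_k\frac{2M_k+1}{\mu_k+1}.
$$
Averaging over $t_m$ gives
$$
mV\le\sum_kq_k\Big[\mathbb E(\mathbf h_k^T\mathbf u)^2+u_k^2\sum_{l\ne k}\mathbb Eh_{lk}^2\Big].\tag{6}
$$

The vector $\mathbf h_k$ is affine in $\mathbf M$. Thus Eqs. (3) and (5), together with $4\mu_k\le(\mu_k+1)^2$, give
$$
\begin{aligned}
\mathbb E\,\mathbf h_k^T\mathbf u&=\mathbf x^T\mathbf u+\frac{\mu_k}{\mu_k+1}x_ku_k,\\
\operatorname{Var}(\mathbf h_k^T\mathbf u)&\le\sum_{l\ne k}\frac{x_l^2u_l^2}{\mu_l}+\frac{4\mu_k}{(\mu_k+1)^2}x_k^2u_k^2\le\frac\beta{m-1}+x_k^2u_k^2,\\
\sum_{l\ne k}\mathbb Eh_{lk}^2&\le\sum_l\Big(x_l^2+\frac{x_l^2}{\mu_l}\Big)\le\|\mathbf x\|_2^2+\frac\gamma{m-1}.
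\end{aligned}
$$
Both $|\mathbf x^T\mathbf u|$ and $|x_ku_k|$ are at most $\|\mathbf x\|_2$, so the first two lines imply
$$
\mathbb E(\mathbf h_k^T\mathbf u)^2\le(\mathbf x^T\mathbf u)^2+\frac\beta{m-1}+4\|\mathbf x\|_2|x_ku_k|.
$$
Insert these bounds into Eq. (6). Using $\sum_kq_k\le\gamma$, $q_k\le\beta$, and $\sum_k|x_ku_k|\le\|\mathbf x\|_2$, we obtain
$$
mV\le\gamma\Big((\mathbf x^T\mathbf u)^2+\frac\beta{m-1}\Big)+4\beta\|\mathbf x\|_2^2+\beta\Big(\|\mathbf x\|_2^2+\frac\gamma{m-1}\Big).
$$
Dividing by $m$ proves the claim. $\square$

**Lemma 2** (Range). *For a single vector $\mathbf x$ and any $s>0$, with probability at least $1-e^{-s}$,*
$$
\|\mathbf W-\mathbf x\mathbf x^T\|_2\le5\|\mathbf x\|_2^2+(4+8s)\frac{\kappa^2}m.
$$

*Proof.* The two matrices in parentheses in Eq. (1) both lie between $\mathbf 0$ and $\|\mathbf z\|_2^2\mathbf I$, so their difference has norm at most $\|\mathbf z\|_2^2$. Since $m/(m-1)\le2$,
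$$
\|\mathbf W-\mathbf x\mathbf x^T\|_2\le2\|\mathbf z\|_2^2+\|\mathbf x\|_2^2.
$$
By Eqs. (3) and (5), $\mathbb E\|\mathbf z\|_2^2\le\|\mathbf x\|_2^2+\kappa^2/m$. Also $\mathbf z=\frac1m\sum_j(x_{t_j}/p_{t_j})\mathbf e_{t_j}$, so changing one draw changes $\|\mathbf z\|_2$ by at most $2\kappa/m$. By Fact 2, with probability at least $1-e^{-s}$,
$$
\|\mathbf z\|_2^2\le\Big(\mathbb E\|\mathbf z\|_2+\kappa\sqrt{2s/m}\Big)^2\le2\|\mathbf x\|_2^2+(2+4s)\frac{\kappa^2}m.
$$
Combining the two displays proves the claim. $\square$

**Lemma 3** (Truncated Bernstein inequality). *Let $r,v,t>0$. Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent, zero-mean, symmetric $d\times d$ matrices with $\sum_i\mathbb E\mathbf Z_i^2\preceq v\mathbf I$. Then*
$$
\mathbb P\Big(\Big\|\sum_i\mathbf Z_i\Big\|_2\ge t\ \text{ and }\ \max_i\|\mathbf Z_i\|_2\le r\Big)\le2d\exp\Big(-\frac{t^2}{2v+2rt/3}\Big).
$$

*Proof.* Put
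$$
\theta=\frac t{v+rt/3}<\frac3r,\qquad g=\frac{\theta^2}{2(1-\theta r/3)}=\frac{\theta t}{2v}.
$$
For $y\le\theta r$ we have $e^y\le1+y+\frac{y^2}{2(1-\theta r/3)}$. This follows from Taylor's theorem when $y\le0$, and from $j!\ge2\cdot3^{j-2}$ for $j\ge2$ when $y>0$. Take $y=\theta\min(\lambda,r)$, which satisfies $y\le\theta\lambda$ and $y^2\le\theta^2\lambda^2$. Then
$$
e^{\theta\min(\lambda,r)}\le1+\theta\lambda+g\lambda^2\qquad\text{for all real }\lambda.
$$
Let $\mathbf Y_i=\min(\mathbf Z_i,r)$, with the minimum applied to the eigenvalues. The inequality $\log a\le a-1$, the last display, and $\mathbb E\mathbf Z_i=\mathbf 0$ give
$$
\log\mathbb Ee^{\theta\mathbf Y_i}\preceq\mathbb Ee^{\theta\mathbf Y_i}-\mathbf I\preceq g\,\mathbb E\mathbf Z_i^2.
$$
By Fact 3,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_i\mathbf Y_i\Big)\ge t\Big)\le de^{-\theta t+gv}=de^{-\theta t/2}.
$$
On the event $\max_i\|\mathbf Z_i\|_2\le r$ we have $\mathbf Y_i=\mathbf Z_i$ for all $i$. Repeating the argument for $-\mathbf Z_i$ and adding the two bounds proves the claim. $\square$

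### C. Proof of Theorem 2

Let $\mathbf Z_i=(\mathbf W_i-\mathbf x_i\mathbf x_i^T)/n$. These matrices are independent, have mean zero by Theorem 1, and sum to $\mathbf C_e-\mathbf C$. Summing Lemma 1 over $i$ gives $\sum_i\mathbb E\mathbf Z_i^2\preceq\sigma_*^2\mathbf I$. Lemma 2 with $s=\log(n/\eta)$ and a union bound give $\mathbb P(\max_i\|\mathbf Z_i\|_2>R_*)\le\eta$.

Put $L=\log(2d/\delta)$ and $t=\frac23R_*L+\sqrt{2\sigma_*^2L}$. Then
$$
t^2=\tfrac23R_*Lt+t\sqrt{2\sigma_*^2L}\ge L\big(\tfrac23R_*t+2\sigma_*^2\big).
$$
Lemma 3 with $r=R_*$ and $v=\sigma_*^2$ now yields
$$
\mathbb P(\|\mathbf C_e-\mathbf C\|_2\ge t)\le\eta+2de^{-L}=\eta+\delta.
$$
This is Eq. (4) with $R_*$ and $\sigma_*^2$.

It remains to compare the parameters. Let $\Lambda=\log(2nd/\eta)$. Since $\Lambda\ge1+\log(n/\eta)\ge1$, we have $4+8\log(n/\eta)\le8\Lambda\le14\Lambda^2$, and hence $R_*\le R$. Since $m\ge2$ and $\alpha<1$,
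$$
\frac2{m(m-1)\alpha}=\frac2{m^2\alpha}+\frac2{m^2(m-1)\alpha}\le\frac2{m^2\alpha}+\frac4{m^3\alpha^2}.
$$
A term-by-term comparison then gives $\sigma_*^2\le\sigma^2$. Therefore Eq. (4) also holds with $R$ and $\sigma^2$. $\square$
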